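\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\DeclareMathOperator\tr{Tr}
\DeclareMathOperator\Var{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title[Regret exponents of $q$-learning]{Exact regret exponents of martingale-loss $q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the regret bounds of Tang and Zhou for $q$-learning can be improved. With normalized $q$-functions, both the mean and the variance of their stochastic gradient scale like the time step. Consequently, no learning rate gives sublinear regret uniformly in the time step. Over all deterministic learning rates and time steps, the best regret exponent at a fixed temperature is $1/3$. With exploratory annealing, the best exponent for the original control problem is $3/5$ for the relaxed policies and $2/3$ for the actions actually executed. The lower bounds hold for each smooth model satisfying explicit nondegeneracy conditions, and for any critic of linear growth.
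\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning (RL) for controlled diffusions rests on two ideas. Wang, Zariphopoulou and Zhou \cite{WZZ} describe exploration by relaxed controls, whose entropy is rewarded at a temperature $\gamma$. Jia and Zhou \cite{JZ} introduce the $q$-function and characterize it by a martingale property. One of the resulting model-free algorithms is stochastic gradient descent on the \emph{martingale loss}.

Tang and Zhou \cite{TZ} analyze this algorithm for nonlinear models, under stability assumptions on its mean field. For a Lipschitz parametrization containing the optimal $q$-function, they bound the regret after $n$ episodes by $n^{3/4}(\ln n)^{1/2}$. Their bound for the original, unregularized problem has an additional term that is linear in $n$. They ask whether these rates are optimal, and suggest letting the temperature decrease.

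The aim of this paper is to find the optimal rates. The algorithm has three tuning sequences: the learning rate $\alpha_n$, the temperature $\gamma_n$, and the mesh $\delta_n=T/N_n$ on which actions are sampled. In \cite{TZ} the mesh is a source of error that disappears under refinement. We show that the learning signal disappears with it. For smooth models, normalized $q$-functions and deterministic schedules, we prove:
\begin{itemize}[itemsep=3pt]
\item the mean of the update is $\gamma\delta$ times a bounded vector field, and its variance is of order $\gamma\delta$ (Theorem \ref{thm:signal});
\item with $N$ steps per episode and a fixed temperature, the regret is at least $cN\ln(1+n/N)$ for all learning rates, so it is linear up to $n=N$ (Theorem \ref{thm:mesh});
\item at a fixed temperature, the optimal regret over all learning rates and meshes is of order $n^{1/3}$ (Theorem \ref{thm:fixed});
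\item over all annealing schedules, the optimal exponent in the original problem is $3/5$ for the relaxed policies and $2/3$ for the executed actions (Theorem \ref{thm:anneal}).
\end{itemize}
The lower bounds concern this algorithm, not all learners. On the other hand, they are not worst-case statements. They hold for each model that satisfies Assumption \ref{as:main} and the relevant part of Assumption \ref{as:extra}, even if the schedule is tuned to that model and the value function is supplied by an oracle.

Several earlier ideas are behind these results. The link between soft $Q$-learning and policy gradients is due to \cite{Nachum,Schulman}. That likelihood-ratio gradients degenerate as the time step vanishes goes back to Munos \cite{Munos}; see also \cite{Park}. A bias--variance tradeoff in the mesh is found in \cite{ZhangK} for Monte Carlo policy evaluation. Jia, Ouyang and Zhang \cite{JOZ} prove first-order weak convergence of discretely sampled policies, and show that temporal-difference estimators have bias of order $\delta$ and bounded variance. Minimax lower bounds for abstract biased gradient oracles are given in \cite{HPGS}, and lower bounds for particular step sizes in \cite{JW}. For other algorithms, sublinear regret is known in linear--quadratic problems \cite{HJZ}, and Blanchet, Hao and Xu \cite{BHX} obtain nearly logarithmic regret uniformly in the mesh with a model-based method. Theorem \ref{thm:mesh} rules out such a guarantee for the martingale loss. To our knowledge, no regret lower bound was previously known for the algorithm of \cite{TZ}.

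The proofs have two parts. The first combines a martingale decomposition of the update with an error expansion in the manner of Talay and Tubaro \cite{TT}, made uniform in the temperature. The second is a lower bound for projected stochastic approximation with arbitrary step sizes (Lemma \ref{lem:SA}). It shows that a small error at episode $n$ must be paid for by a large accumulated error before $n$.

Section \ref{sc2} recalls the problem and the algorithm. Section \ref{sc3} studies a single update, and Section \ref{sc4} the regret. Section \ref{sc5} concludes.

\section{Background}\label{sc2}

We use the following notation.
\begin{itemize}[itemsep=3pt]
\item $\|F\|_\ell:=\max_{j\le \ell}\sup_{|e|=1}|\partial_e^jF|_\infty$, where $\partial_e$ is a directional derivative. We call $F$ \emph{smooth} if all these norms are finite.
\item $F=\cO(\epsilon)$ means that $\|F\|_\ell\le C_\ell\,\epsilon$ for every $\ell$.
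\item $\nabla$ is the gradient in $x$, and $d_{TV}$ is the total variation distance.
\item $c,C>0$ are constants that may change from line to line. They may depend on the data in Assumptions \ref{as:main} and \ref{as:extra}, but not on $n$, $\phi$, the mesh, or a varying temperature. In lower bounds they do not depend on the schedule at all. We write $u\asymp v$ if $cv\le u\le Cv$.
\end{itemize}

\subsection{Classical and exploratory control}
The state solves
\[
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\R^d,
\]
with actions in $\cA\subset\R^{d'}$. The classical problem is to maximize $\E[\int_0^Tr(t,X_t,a_t)dt+h(X_T)]$. As in the examples of \cite{TZ}, there is no discounting. Set
\[
\cL F:=\partial_tF+b(t,x,a)\cdot\nabla F+\tfrac12\tr(\sigma\sigma^T\nabla^2F).
\]

Given a feedback density $\pi(a\,|\,t,x)$, the exploratory state $\bar X$ has drift $\int b\,\pi\,da$. The value function is
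\[
J(t,x;\pi):=\E\left[\int_t^T\!\!\int_\cA(r-\gamma\log\pi)\,\pi\,da\,ds+h(\bar X_T)\,\Big|\,\bar X_t=x\right],
\]
and the $q$-function is $\cL J+r$. We write $\mathring J(t,x;\pi)$ for the same expectation without the entropy term.

\subsection{$q$-learning}
Let $Q^\phi(t,x,a)$ be a family of functions indexed by a compact convex set $\cK\subset\R^p$. Define
\begin{equation}\label{eq:family}
q^{\phi,\gamma}:=Q^\phi-\gamma\log\int_\cA e^{Q^\phi/\gamma}da,\qquad
\pi^{\phi,\gamma}:=e^{q^{\phi,\gamma}/\gamma},\qquad
\psi:=\partial_\phi q^{\phi,\gamma}.
\end{equation}
The normalization in \eqref{eq:family} is the constraint imposed on $q$-functions in \cite{JZ}, and the optimal $q$-function satisfies it. It implies $\int\psi\,\pi^{\phi,\gamma}da=0$.

An episode uses the grid $t_k=k\delta$, where $\delta=T/N$. The action $a_k$ is drawn from $\pi^{\phi,\gamma}(\cdot\,|\,t_k,X_{t_k})$ and held until $t_{k+1}$. Put $f:=r-q^{\phi,\gamma}$, and let $f_k,\psi_k$ be the values of $f,\psi$ at $(t_k,X_{t_k},a_k)$. Following the implementation in \cite{JZ} and \cite[Section 2.3]{TZ}, the integrals in the gradient of the martingale loss are computed as sums on this grid. For a critic $\hat J$, the update direction is
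\begin{equation}\label{eq:H}
\cH:=\delta\sum_{j=0}^{N-1}\Big(\delta\sum_{k=j}^{N-1}\psi_k\Big)G_j,\qquad
G_j:=h(X_T)-\hat J(t_j,X_{t_j})+\delta\sum_{k=j}^{N-1}f_k .
\end{equation}

A \emph{schedule} is a deterministic sequence $(\alpha_n,\gamma_n,N_n)$. The algorithm is
\begin{equation}\label{eq:alg}
\phi_{n+1}=\Pi(\phi_n+\alpha_n\cH_n).
\end{equation}
Here $\Pi$ is the projection on $\cK$, and $\cH_n$ is computed from a fresh episode with $(\phi_n,\gamma_n,N_n,\hat J_n)$. The critic $\hat J_n$ may depend on the earlier episodes in any way. This covers both the learned critic of $q$-learning and the exact critic of semi-$q$-learning in \cite{TZ}.

We treat two regimes together:
\begin{itemize}[itemsep=3pt]
\item[(F)] fixed temperature: $\gamma=\gamma_*>0$;
\item[(A)] annealing: $\gamma\in(0,1]$, and the target temperature is $\gamma_*=0$.
\end{itemize}
In both, $\bar\gamma:=\gamma-\gamma_*$.

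\section{Signal and noise of the update}\label{sc3}

Let $X^0$ be the solution of $dX^0_t=\sigma(t,X^0_t)dW_t$ started from $x_0$. Our standing conditions are the following.

\begin{assumption}\label{as:main}~
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $\cA$ is compact and convex with nonempty interior, and $\sigma$ is an invertible $d\times d$ matrix. The functions $b,\sigma,\sigma^{-1},r,\nabla h$ and $Q$ are smooth, and $h$ is not constant. The critics satisfy $|\hat J(t,x)|\le C(1+|x|)$.
\item In regime (A), $Q^\phi(t,x,\cdot)$ has a maximizer $\mu^\phi(t,x)$ at distance at least $c$ from $\partial\cA$, and
\[
q^{\phi,0}:=Q^\phi-\max_aQ^\phi\le-c|a-\mu^\phi|^2.
\]
\item $\int|\psi|^2\pi^{\phi,\gamma}da\ge c\gamma$ for all $t,x,\phi,\gamma$.
\item There are an interior point $\phi^*\in\cK$ and a function $V(t,x)$, with $V-h$ smooth, such that $\cL V+r=q^{\phi^*,\gamma_*}$ and $V(T,\cdot)=h$. The initial point $\phi_1\in\cK$ is deterministic and differs from $\phi^*$.
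\item $\E\int_0^Td_\phi(t,X^0_t)^2dt\ge c|\phi-\phi^*|^2$ on $\cK$. Here $d_\phi:=d_{TV}(\pi^{\phi,\gamma_*},\pi^{\phi^*,\gamma_*})$ in (F), and $d_\phi:=|\mu^\phi-\mu^{\phi^*}|$ in (A).
\end{enumerate}
\end{assumption}

By It\^o's formula, $V$ is the optimal value function at temperature $\gamma_*$. In regime (A), $u^*:=\mu^{\phi^*}$ is the optimal feedback of the classical problem. So (iv) is the favorable case with no approximation error, and (v) says that the parameter is identifiable.

\begin{theorem}\label{thm:signal}
Let Assumption \ref{as:main} hold. There are a vector $\mathfrak b\in\R^p$ and a smooth map $g:\cK\to\R^p$, with $g(\phi^*)=0$ and $Dg(\phi^*)$ symmetric negative definite, such that the following hold for all $\phi$, $\gamma$, $N\ge1$ and all critics.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $\E\cH=\gamma\delta\,g_{\gamma,\delta}(\phi)$, where $g_{\gamma,\delta}$ does not depend on the critic, and
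\[
g_{\gamma,\delta}=g+\cO(\delta+\bar\gamma),\qquad |g_{\gamma,\delta}(\phi^*)-\delta\mathfrak b|\le C(\delta^2+\bar\gamma).
\]
\item $\E|\cH-\E\cH|^2\ge c\gamma\delta$ and $\E|\cH|^4\le C(\gamma\delta)^2$.
\end{enumerate}
\end{theorem}

We add two comments. First, the mean field $l(\phi)=\E\cH$ of \cite{TZ} tends to zero with the mesh. So the dissipativity constant in \cite[Assumption 4.3]{TZ} is at most of order $\delta$.\footnote{The examples in \cite{TZ} report a nonzero $l$ that does not involve the mesh. When $\pi^\phi$ is the Gibbs policy of $q^\phi$, the $q$-functions there are normalized, and $\partial_\phi q^\phi$ is proportional to $a-E(\pi^\phi)$. The reported formulas are those obtained without this centering.} Second, after division by $\gamma\delta$, the mean field has a limit that is automatically dissipative near $\phi^*$. The price of this rescaling is noise of variance $1/(\gamma\delta)$.

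\subsection{Auxiliary results}
We begin with two standard facts. Since $\sigma^{-1}b$ is bounded, Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gir}
\E F(X)\ge c\,\big(\E F(X^0)\big)^2
\end{equation}
for any sampled or exploratory state process $X$ and any path functional $0\le F\le C$. In particular these processes, like $X^0$, have full support at positive times.

Next, let $\cF_k$ be the history of an episode up to $t_k$, before $a_k$ is drawn. Suppose that $\partial_tF$ and $\nabla F$ are smooth. For $t\in[t_k,t_{k+1}]$, the increment $F(t,X_t)-F(t_k,X_{t_k})$ equals $(\nabla F^T\sigma)(t_k,X_{t_k})(W_t-W_{t_k})$, up to a remainder whose conditional $L^2$ norm is at most $C\delta$. Hence
\begin{equation}\label{eq:var}
\Var\big(F(t,X_t)\,|\,\cF_k,a_k\big)\ge c(t-t_k)|\nabla F(t_k,X_{t_k})|^2-C\delta^2 .
\end{equation}

Write $y=(t,x,\phi)$. For $F=F(y,a)$, define
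\[
M_\gamma F:=\int_\cA F\,\pi^{\phi,\gamma}da,\qquad M_0F:=F(y,\mu^\phi),\qquad S_\gamma F:=\partial_\phi M_\gamma F-M_\gamma\partial_\phi F,
\]
where $M_0$ is used only in regime (A). Then $S_\gamma F=\gamma^{-1}M_\gamma(\psi F)$ for $\gamma>0$, and $S_0F=(\partial_\phi\mu^\phi)^T\nabla_aF(y,\mu^\phi)$. In particular, $S_\gamma$ acts on the variable $a$ at fixed $y$, and it annihilates functions that do not depend on $a$.

\begin{lemma}\label{lem:avg}
Let $F$ be smooth.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item For $j\ge1$ and a unit direction $e$ in $y$,
\[
|\partial_e^jM_\gamma F-M_\gamma\partial_e^jF|\le C_j\|\nabla_aF\|_{j-1}.
\]
In particular, $M_\gamma$ and $S_\gamma$ preserve the class $\cO(\epsilon)$.
\item $M_\gamma F=M_{\gamma_*}F+\cO(\bar\gamma)$ and $S_\gamma F=S_{\gamma_*}F+\cO(\bar\gamma)$. Also $q^{\phi,\gamma}=q^{\phi,\gamma_*}+c_\gamma+\cO(\bar\gamma)$ for some bounded constants $c_\gamma$.
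\item $M_\gamma|\psi|^8\le C\gamma^4$. In regime (A), $M_\gamma|a-z|^2\asymp\gamma+|\mu^\phi-z|^2$ for $z\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
In regime (F), parts (ii) and (iii) are immediate. In regime (A), the map $\mu=\mu^\phi$ is smooth by the implicit function theorem. We have $M_\gamma F=I_\gamma F/I_\gamma1$, where
\[
I_\gamma F:=\gamma^{-d'/2}\int_\cA Fe^{q^{\phi,0}/\gamma}da,\qquad I_\gamma1\asymp1.
\]
Split this integral with a smooth cutoff $\chi(a-\mu)$ that equals one near $\mu$ and is supported inside $\cA$. The outer part is exponentially small in $1/\gamma$, together with its derivatives. With $\epsilon=\sqrt\gamma$, the inner part is
\begin{equation}\label{eq:laplace}
\int\chi(\epsilon z)F(y,\mu+\epsilon z)\exp\Big(\int_0^1(1-s)\nabla_a^2Q^\phi(t,x,\mu+s\epsilon z)[z,z]\,ds\Big)dz .
\end{equation}
The exponent is at most $-c|z|^2$. So \eqref{eq:laplace} is smooth in $(y,\epsilon)$ for $|\epsilon|\le1$, and it is even in $\epsilon$. Thus $I_\gamma F=I_0\,M_0F+\cO(\gamma)$ for a smooth $I_0(y)\asymp1$. Since $q^{\phi,\gamma}=q^{\phi,0}-\gamma\log(\gamma^{d'/2}I_\gamma1)$, part (ii) follows.

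For (iii), use $\pi^{\phi,\gamma}\le C\gamma^{-d'/2}e^{-c|a-\mu|^2/\gamma}$ and
\[
|\psi|=|\partial_\phi Q^\phi-M_\gamma\partial_\phi Q^\phi|\le C(|a-\mu|+\gamma).
\]
The density bound also gives $M_\gamma|a-z|^2\ge c\gamma$ and $M_\gamma|a-\mu|^2\le C\gamma$. The triangle inequality then yields the last claim.

For (i), differentiate under the integral, using the splitting above in regime (A). The terms in which all $j$ derivatives fall on the first argument of $F$ add up to $M_\gamma\partial_e^jF$. The other terms are bounded by derivatives of $F$ of order at most $j$, of which at most $j-1$ are in $y$. The left side of (i) is unchanged when we subtract $F(y,a_0)$ from $F$, for a fixed $a_0\in\cA$. After this subtraction, all those derivatives are bounded by $C\|\nabla_aF\|_{j-1}$.
\end{proof}

For $F=F(x,\phi)$, let
\[
U_kF(x,\phi,a):=\E[F(X_{t_{k+1}},\phi)\,|\,X_{t_k}=x,\,a_k=a],\qquad P_kF:=(M_\gamma U_kF)|_{t=t_k}.
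\]

\begin{lemma}\label{lem:stab}
For every $\ell$, $\|P_kF\|_\ell\le(1+C_\ell\delta)\|F\|_\ell$. Hence the products $P_j\cdots P_{k-1}$ preserve the class $\cO(\epsilon)$, uniformly in $N$ and $\gamma$.
\end{lemma}

\begin{proof}
Let $Y=(X_{t_{k+1}},\phi)$, viewed as a function of $(x,\phi,a)$. Its derivatives solve the differentiated SDEs and have bounded moments of all orders; see \cite{Kunita}. For a unit direction $e$ in $(x,\phi)$,
\[
\partial_e^j[F(Y)]=D^jF(Y)[\partial_eY,\dots,\partial_eY]+\sum_{1\le i<j}D^iF(Y)[\Theta_i].
\]
Here $\E|\partial_eY|^j\le1+C\delta$. Each term of $\Theta_i$ contains a derivative of $Y$ of order at least two. So $\Theta_i$ is the value, after time $\delta$, of an It\^o process started from zero, and $|\E\Theta_i|+\E|\Theta_i|^2\le C\delta$. Comparing $D^iF(Y)$ with $D^iF(x,\phi)$ gives $|\E D^iF(Y)[\Theta_i]|\le C\delta\|F\|_j$. Thus $|\partial_e^jU_kF|\le(1+C\delta)\|F\|_j$.

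Because $\sigma$ does not depend on $a$, every derivative of $Y$ that involves $a$ has $L^s$ norm at most $C_s\delta$, for all $s$. Hence $\|\nabla_aU_kF\|_{j-1}\le C\delta\|F\|_j$. Now apply Lemma \ref{lem:avg}(i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:signal}}
\emph{Step 1: decomposition.} Define the discrete value function and advantage by
\[
J^\delta_N:=h,\qquad J^\delta_k:=P_kJ^\delta_{k+1}+\delta M_\gamma f(t_k),\qquad A_k:=U_kJ^\delta_{k+1}+\delta f(t_k)-J^\delta_k .
\]
Let $D_k:=J^\delta_{k+1}(X_{t_{k+1}})-J^\delta_k(X_{t_k})+\delta f_k$. Then $\E[D_k|\cF_k,a_k]=A_k(X_{t_k},a_k)$. Both $D_k$ and $\psi_k$ have mean zero given $\cF_k$, and
\begin{equation}\label{eq:cov}
\E[\psi_kD_k\,|\,\cF_k]=\gamma\,S_\gamma A_k(X_{t_k}).
\end{equation}
For $j\le k$ we have $G_j=\E[G_j|\cF_k]+\sum_{i\ge k}D_i$. Set
\[
\Gamma_k:=\delta\sum_{j\le k}\E[G_j|\cF_k],\qquad Z_k:=\sum_{i<k}t_{i+1}\psi_i,
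\]
which are $\cF_k$-measurable. Exchanging the sums in \eqref{eq:H} gives
\begin{equation}\label{eq:decomp}
\cH=\underbrace{\delta\sum_kt_{k+1}\psi_kD_k}_{\cH'}+\underbrace{\delta\sum_k(\Gamma_k\psi_k+D_kZ_k)}_{\cH''}.
\end{equation}
The term $\cH''$ is a sum of martingale differences, and it carries all the dependence on the critic. Therefore $\E\cH=\gamma\delta g_{\gamma,\delta}$, with
\begin{equation}\label{eq:gdelta}
g_{\gamma,\delta}(\phi):=\sum_kt_{k+1}\,P_0\cdots P_{k-1}S_\gamma A_k\,(x_0,\phi).
\end{equation}

\emph{Step 2: the mean.} Let $J$ and $J^{(1)}$, functions of $(t,x,\phi)$, solve the linear equations
\[
M_\gamma(\cL J+f)=0,\quad J(T)=h;\qquad M_\gamma(\cL J^{(1)}+\tfrac12\cL^2J)=0,\quad J^{(1)}(T)=0 .
\]
By Lemma \ref{lem:avg}, their coefficients are $\cO(1)$. The Feynman--Kac formula then shows that $J-h$ and $J^{(1)}$ are $\cO(1)$. For $\tilde J:=J+\delta J^{(1)}$, repeated use of It\^o's formula gives
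\[
U_k\tilde J(t_{k+1})+\delta f(t_k)-\tilde J(t_k)=\big[\delta(\cL J+f)+\delta^2(\cL J^{(1)}+\tfrac12\cL^2J)\big](t_k)+\cO(\delta^3).
\]
Applying $M_\gamma$, we see that $E_k:=J_k^\delta-\tilde J(t_k)$ satisfies $E_k=P_kE_{k+1}+\cO(\delta^3)$ and $E_N=0$. Lemma \ref{lem:stab} gives $E_k=\cO(\delta^2)$. Then $U_kE_{k+1}=E_{k+1}+\cO(\delta^3)$, and so $U_kE_{k+1}-E_k=\cO(\delta^3)$. Consequently
\begin{equation}\label{eq:adv}
A_k=\big[\delta(\cL J+f)+\delta^2(\cL J^{(1)}+\tfrac12\cL^2J)\big](t_k)+\cO(\delta^3).
\end{equation}
The same argument, with $f=0$ and a smooth terminal function $F$ at time $t_k$, gives
\[
P_0\cdots P_{k-1}F(x_0,\phi)=\E F(\bar X_{t_k},\phi)+\cO(\delta).
\]

By Lemma \ref{lem:avg}(ii), replacing $\gamma$ by $\gamma_*$ changes the coefficients of all these equations by $\cO(\bar\gamma)$, apart from the constant $c_\gamma$ in $f$. That constant adds a multiple of $T-t$ to $J$, and it cancels from both $\cL J+f$ and $\cL^2J$. So this replacement changes $\cL J+f$, $\cL J^{(1)}$, $\cL^2J$ and $\E F(\bar X_t,\phi)$ by $\cO(\bar\gamma)$.

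For the rest of this step, $J$, $J^{(1)}$, $f$ and $\bar X$ are taken at temperature $\gamma_*$. Inserting \eqref{eq:adv} in \eqref{eq:gdelta} yields $g_{\gamma,\delta}=g+\cO(\delta+\bar\gamma)$, where
\begin{equation}\label{eq:g}
g(\phi):=\E\int_0^Tt\,S_{\gamma_*}(\cL J+f)(t,\bar X_t,\phi)\,dt .
\end{equation}
At $\phi=\phi^*$ we have $J=V$ and $\cL J+f\equiv0$. So $g(\phi^*)=0$. The second term of \eqref{eq:adv} then gives $|g_{\gamma,\delta}(\phi^*)-\delta\mathfrak b|\le C(\delta^2+\bar\gamma)$, with
\begin{equation}\label{eq:bias}
\mathfrak b:=\E\int_0^Tt\,S_{\gamma_*}(\cL J^{(1)}+\tfrac12\cL^2V)(t,\bar X_t,\phi^*)\,dt .
\end{equation}

Since $J\le V$, with equality at the interior point $\phi^*$, we have $\partial_\phi J\equiv0$ there. Differentiating \eqref{eq:g} gives $Dg(\phi^*)=-\E\int_0^Tt\,\mathcal I(t,\bar X_t)dt$, where
\[
\mathcal I=\gamma_*^{-1}M_{\gamma_*}(\psi\psi^T)\ \text{ in (F)},\qquad
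\mathcal I=-(\partial_\phi\mu^\phi)^T\nabla_a^2Q^\phi\,\partial_\phi\mu^\phi\ \text{ in (A)}.
\]
If $v^T\mathcal Iv\equiv0$ for some $v\ne0$, then $d_{\phi^*+sv}\le Cs^2$, contradicting Assumption \ref{as:main}(v). Hence $Dg(\phi^*)$ is negative definite, and (i) is proved.

\emph{Step 3: the fourth moment.} We have $|G_j|\le C(1+\sup_t|X_t|)$. By Burkholder's inequality and Lemma \ref{lem:avg}(iii),
\[
\E\max_j\Big|\delta\sum_{k\ge j}\psi_k\Big|^8\le C\delta^8(N\gamma)^4=C(\gamma\delta)^4.
\]
The Cauchy--Schwarz inequality gives $\E|\cH|^4\le C(\gamma\delta)^2$.

\emph{Step 4: the variance on fine meshes.} By \eqref{eq:adv}, $A_k=\cO(\delta)$. So $\E[D_k^2|\cF_k,a_k]\le C\delta$, and the left side of \eqref{eq:cov} is bounded by $C\gamma\delta$. It follows that
\begin{equation}\label{eq:TD}
\E|\cH'|^2\le C\gamma\delta^2 .
\end{equation}
Also $\E\Gamma_k^2\le C$ and $\E|Z_k|^2\le C\gamma/\delta$. We expand the square of each martingale difference in $\cH''$, drop $\Gamma_k^2|\psi_k|^2$, and bound the cross term by \eqref{eq:cov}. This gives
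\begin{equation}\label{eq:H2}
\E|\cH''|^2\ge\delta^2\sum_k\E\big[D_k^2|Z_k|^2\big]-C(\gamma\delta)^{3/2}.
\end{equation}

Choose a nonzero smooth function $0\le\chi\le1$ on whose support $|\nabla h|\ge c$. We have $|\nabla J^\delta_{k+1}-\nabla h|\le C(T-t_k)$. By \eqref{eq:var}, there is $T_1\in(T/2,T)$ such that, for small $\delta$ and $t_k\ge T_1$,
\[
\E[D_k^2|\cF_k]\ge c\delta\chi(X_{t_k}).
\]
For these $k$, \eqref{eq:gir} gives $\E\chi(X_{t_k})\ge c$.

Fix such a $k$, and let $w_i:=P_i\cdots P_{k-1}\chi\ge0$ for $i\le k$. By Lemma \ref{lem:stab},
\[
\E[w_{i+1}(X_{t_{i+1}})|\cF_i,a_i]=w_i(X_{t_i})+\eta_i,\qquad |\eta_i|\le C\delta,\qquad \E[\eta_i|\cF_i]=0.
\]
The variable $Z_{i+1}=Z_i+t_{i+1}\psi_i$ is determined by $(\cF_i,a_i)$. Moreover $\E|\eta_iZ_i\cdot\psi_i|\le C\gamma\sqrt\delta$ and $\E|\eta_i||\psi_i|^2\le C\gamma\delta$. Hence Assumption \ref{as:main}(iii) gives
\[
\E\big[w_{i+1}(X_{t_{i+1}})|Z_{i+1}|^2\big]\ge\E\big[w_i(X_{t_i})|Z_i|^2\big]+c\gamma t_{i+1}^2\,\E\chi(X_{t_k})-C\gamma\sqrt\delta .
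\]
Summing over $i<k$, we get $\E[\chi(X_{t_k})|Z_k|^2]\ge c\gamma/\delta$ for small $\delta$. Thus \eqref{eq:H2} gives $\E|\cH''|^2\ge c\gamma\delta$. Together with \eqref{eq:TD}, this proves the variance bound for all large $N$.

\emph{Step 5: the remaining meshes.} Fix one of the finitely many remaining $N$. Given $(\cF_{N-1},a_{N-1})$, the only random part of $\cH$ is $\delta Z_Nh(X_T)$. The function
\[
w(x):=\min_a\Var\big(h(X_T)\,|\,X_{t_{N-1}}=x,\,a_{N-1}=a\big)
\]
is bounded and continuous. It is positive because $h$ is not constant. Since $\E[|Z_N|^2|\cF_{N-1}]\ge c\gamma$, we obtain from \eqref{eq:gir} that
\[
\E|\cH-\E\cH|^2\ge c\gamma\delta^2\,\E w(X_{t_{N-1}})\ge c_N\gamma .
\]
This completes the proof of (ii). \qed

\section{$q$-learning and regret}\label{sc4}

Throughout this section, Assumption \ref{as:main} holds. We write $e_n:=\E|\phi_n-\phi^*|^2$ and $\pi^n:=\pi^{\phi_n,\gamma_n}$.

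\subsection{Fixed temperature}
In regime (F), the expected regret is
\[
R^{\rm ent}_n:=\sum_{k=1}^n\E\big[V(0,x_0)-J(0,x_0;\pi^k)\big].
\]
This is the quantity bounded in \cite[Theorem 4.4 and Corollary 4.5]{TZ}. The first result needs no further assumption.

\begin{theorem}\label{thm:mesh}
In both regimes, every schedule satisfies
\begin{equation}\label{eq:mesh}
e_n\ge c\Big(1+\sum_{k<n}\gamma_k\delta_k\Big)^{-1}.
\end{equation}
In regime (F) with $N_k\equiv N$, it follows that $R^{\rm ent}_n\ge cN\ln(1+n/N)$.
\end{theorem}

So the constant in \cite[Corollary 4.5]{TZ} cannot be independent of the mesh. Refining the mesh too quickly is fatal: if $\sum_k\delta_k<\infty$, the regret is linear for every choice of learning rates.

The sharp rates use the following conditions, one at a time.

\begin{assumption}\label{as:extra}~
\begin{enumerate}[itemsep=3pt]
\item There is $\kappa>0$ such that $(\phi-\phi^*)\cdot g(\phi)\le-\kappa|\phi-\phi^*|^2$ on $\cK$.
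\item There are a unit vector $\nu$ and an integer $N_0$ such that $\nu\cdot g_{\gamma,\delta}(\phi^*)\ge c\delta-C\bar\gamma$ for all $\gamma$ and all $N\ge N_0$.
\item In regime (A), $\nabla u^*\not\equiv0$.
\end{enumerate}
\end{assumption}

Condition (1) is the dissipativity assumption of \cite{TZ}, stated for the rescaled mean field. By Theorem \ref{thm:signal}, it holds whenever $\cK$ is a small enough ball around $\phi^*$.

Condition (2) is equivalent to $\mathfrak b\ne0$. For given dynamics, $Q$ and $\phi^*$, the rewards satisfying Assumption \ref{as:main}(iv) are $r=q^{\phi^*,\gamma_*}-\cL V$ and $h=V(T,\cdot)$. The vector $\mathfrak b$ in \eqref{eq:bias} is linear in $V$. So (2) fails only on a linear subspace of such $V$.

Condition (3) says that the optimal control depends on the state.

\begin{theorem}\label{thm:fixed}
Consider regime (F).
\begin{enumerate}[label=(\roman*),itemsep=3pt]
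\item Under Assumption \ref{as:extra}(2), every schedule with $\alpha_k\ge0$ and $N_k\ge N_0$ satisfies
\[
R^{\rm ent}_n\ge cn^{1/3}\quad\text{for all }n\ge1.
\]
\item Under Assumption \ref{as:extra}(1), take
\begin{equation}\label{eq:rate}
\alpha_k=\frac{\bar\alpha}{k\gamma_k\delta_k}\quad\text{with a constant }\bar\alpha\ge2/\kappa,
\end{equation}
and $N_k\asymp k^{1/3}$. Then $R^{\rm ent}_n\le Cn^{1/3}$.
\end{enumerate}
\end{theorem}

\subsection{Exploratory annealing}
In regime (A), the benchmark $V$ is the value of the classical problem. There are two ways to score an episode. We may evaluate the relaxed policy, or we may count the reward collected by the piecewise constant actions:
\begin{align*}
R^{\rm rel}_n&:=\sum_{k=1}^n\E\big[V(0,x_0)-\mathring J(0,x_0;\pi^k)\big],\\
R^{\rm exe}_n&:=\sum_{k=1}^n\E\Big[V(0,x_0)-\int_0^Tr(t,X^{(k)}_t,a^{(k)}_t)\,dt-h(X^{(k)}_T)\Big].
\end{align*}
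Here $(X^{(k)},a^{(k)})$ is the $k$th episode. The last regret theorem of \cite{TZ} suppresses the mesh, and so it does not distinguish between the two. Their exponents turn out to differ.

\begin{theorem}\label{thm:anneal}
Consider regime (A), with $\gamma_k$ nonincreasing.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Under Assumption \ref{as:extra}(2), every schedule with $\alpha_k\ge0$ and $N_k\ge N_0$ satisfies
\[
\limsup_{n\to\infty}n^{-3/5}R^{\rm rel}_n\ge c .
\]
\item Under Assumption \ref{as:extra}(3), every schedule satisfies
\[
\limsup_{n\to\infty}n^{-2/3}R^{\rm exe}_n\ge c .
\]
\item Under Assumption \ref{as:extra}(1), use the learning rate \eqref{eq:rate}. If $\gamma_k=k^{-2/5}$ and $N_k\asymp k^{1/5}$, then $R^{\rm rel}_n\le Cn^{3/5}$. If $\gamma_k=k^{-1/3}$ and $N_k\asymp k^{1/3}$, then $R^{\rm exe}_n\le Cn^{2/3}$.
\end{enumerate}
\end{theorem}

Thus annealing removes the linear term from the bound of \cite{TZ} and lowers the exponent, but only to $3/5$ or $2/3$. The next example shows that the hypotheses of the upper and lower bounds can hold together, and that $N_0=1$ is possible.

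\begin{example}\label{ex}\em
Let $2\omega$ be the period of the cosine, and let $\varepsilon\in\{0,1\}$. Take $d=1$, $T=1/4$, $x_0=0$, $\cA=[-\omega,\omega]$, $\cK=[-1,1]$, $\phi_1=1$, and
\begin{gather*}
b=a,\qquad\sigma=1,\qquad h=2x+\sin x,\qquad Q^\phi=\cos(a-\varepsilon\sin x-\phi),\\
r=\cos(a-\varepsilon\sin x)-a(2+\cos x)+\tfrac12\sin x .
\end{gather*}
Then $\mu^\phi=\varepsilon\sin x+\phi$ and $\cL h+r=Q^0$. By periodicity, the normalizing term in \eqref{eq:family} depends only on $\gamma$. So Assumption \ref{as:main}(iv) holds in both regimes, with $\phi^*=0$ and $V-h$ a multiple of $T-t$.

Let $\zeta$ have density proportional to $e^{\cos\zeta/\gamma}$ on $\cA$. Put $m_\gamma:=\E\cos\zeta\ge c$ and $m_0:=1$. Integration by parts gives $\E\sin^2\zeta=\gamma m_\gamma$. Under the policy, $a-\mu^\phi$ is distributed as $\zeta$ modulo $2\omega$, and $\psi=\sin(a-\mu^\phi)$. This verifies Assumption \ref{as:main}(iii). Part (v) holds because $d_\phi\ge\frac12m_{\gamma_*}|\sin\phi|$, and parts (i) and (ii) are clear.

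For every $\phi$, the function $J-h$ is a multiple of $T-t$. Hence $\cL J+f$ equals $Q^0-Q^\phi$ up to a constant, and
\[
g(\phi)=-\tfrac12T^2m_{\gamma_*}\sin\phi .
\]
So Assumption \ref{as:extra}(1) holds. Since $\nabla J=2+\cos x\in[1,3]$, the conditions on $\nabla J^n$ and $b^n$ in \cite[Theorem 4.2]{TZ} hold as well.

For $\varepsilon=1$ we have $u^*=\sin x$, which gives Assumption \ref{as:extra}(3).

For $\varepsilon=0$ we check Assumption \ref{as:extra}(2). At $\phi=0$, the functions $\sin$ and $\cos$ are eigenfunctions of $P_i$ with eigenvalue $\vartheta:=e^{-\delta/2}\E\cos(\delta\zeta)$. We have $0<\vartheta\le e^{-\delta/2}$ and $\vartheta^N\ge c$. Up to an additive constant, $J^\delta_i=2x+s_i\sin x$, where $s_N=1$ and $s_i=\vartheta s_{i+1}+\delta/2$. By induction,
\[
0<e^{-\delta/2}s_i\le\frac{\delta/2}{e^{\delta/2}-1}\le\frac1{1+\delta/4}.
\]
The part of $A_i$ that is odd in $a$ is $(e^{-\delta/2}s_{i+1}\sin(\delta a)-\delta a)\cos x$. Since $\zeta\sin\zeta\ge\sin^2\zeta$, formula \eqref{eq:gdelta} gives
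\[
g_{\gamma,\delta}(0)=\sum_i\frac{t_{i+1}\vartheta^i}{\gamma}\,\E\Big[\sin\zeta\,\big(e^{-\delta/2}s_{i+1}\sin(\delta\zeta)-\delta\zeta\big)\Big]\le-c\delta
\]
for all $N\ge1$. So Assumption \ref{as:extra}(2) holds in both regimes, with $\nu=-1$ and $N_0=1$.
\end{example}

\subsection{Proofs}
We first express the three regrets in terms of $e_k$.

\begin{lemma}\label{lem:regret}
We have
\[
R^{\rm ent}_n\asymp\sum_{k\le n}e_k,\qquad R^{\rm rel}_n\asymp\sum_{k\le n}(e_k+\gamma_k),\qquad R^{\rm exe}_n\le C\sum_{k\le n}(e_k+\gamma_k+\delta_k).
\]
Under Assumption \ref{as:extra}(3), the last bound also holds in the reverse direction, with a constant $c$.
\end{lemma}

\begin{proof}
Consider one episode with parameter $\phi$. We have $d_\phi\le C|\phi-\phi^*|$. Applying \eqref{eq:gir} to the functional $|\phi-\phi^*|^{-2}\int d_\phi^2\,dt$ and using Assumption \ref{as:main}(v), we get
\begin{equation}\label{eq:ident}
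\E\int_0^Td_\phi(t,X_t)^2dt\asymp|\phi-\phi^*|^2
\end{equation}
for both the sampled and the exploratory state.

Now apply It\^o's formula to $V$. In regime (F), the loss of the episode is $\gamma_*\E\int\mathrm{KL}(\pi^{\phi,\gamma_*}\|\pi^{\phi^*,\gamma_*})dt$. The divergence is at most $C|\phi-\phi^*|^2$ by smoothness, and at least $2d_\phi^2$ by Pinsker's inequality. This gives the first claim.

In regime (A), the loss is the expected time integral of $-q^{\phi^*,0}\asymp|a-u^*|^2$. For the relaxed policy, Lemma \ref{lem:avg}(iii) and \eqref{eq:ident} give the second claim.

For the executed actions, the loss is comparable to $\ell:=\E\int_0^T|a_t-u^*(t,X_t)|^2dt$. Put $\ell':=\gamma+|\phi-\phi^*|^2$. The maps $u^*$ and $\mu^\phi$ are Lipschitz, and $\E|X_t-X_{t_i}|^2\le C\delta$ on $[t_i,t_{i+1}]$. So Lemma \ref{lem:avg}(iii) and \eqref{eq:ident} give
\[
\ell\le C(\ell'+\delta),\qquad\ell'\le C(\ell+\delta).
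\]
It remains to show that $\ell\ge c\delta$ when $\nabla u^*\not\equiv0$. Since $a_t$ is constant on each step, \eqref{eq:var} yields
\[
\ell\ge c\delta^2\sum_i\E|\nabla u^*(t_i,X_{t_i})|^2-C\delta^2 .
\]
By \eqref{eq:gir}, this is at least $c\delta$ for small $\delta$. For each of the finitely many other meshes, apply \eqref{eq:gir} to the functional
\[
\sum_i\min_a\int_{t_i}^{t_{i+1}}|a-u^*(t,X_t)|^2dt.
\]
Its mean under $X^0$ is positive, because $u^*(t,X^0_t)$ has nonzero quadratic variation with positive probability.
\end{proof}

The next lemma is the source of all the lower bounds. Write $\bar\gamma_k:=\gamma_k-\gamma_*$.

\begin{lemma}\label{lem:SA}
There are $\epsilon_0,c>0$ such that the following hold for every schedule and every $n$ with $e_n\le\epsilon_0$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $e_n\sum_{k<n}\gamma_k\delta_k\ge c$.
\item If Assumption \ref{as:extra}(2) holds, $\alpha_k\ge0$, $N_k\ge N_0$, and $\gamma_k$ is nonincreasing, then
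\[
\sqrt{e_n}\,\sum_{k<n}\gamma_k\,(e_k+e_n+\bar\gamma_k^2)\ge c .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cG_k$ be the history before episode $k$. Put
\[
\lambda_k:=\alpha_k\gamma_k\delta_k,\qquad v_k:=\alpha_k^2\gamma_k\delta_k,\qquad g_k:=g_{\gamma_k,\delta_k},\qquad z_k:=\phi_k-\phi^*.
\]
By Theorem \ref{thm:signal},
\[
\phi_{k+1}=\Pi\big(\phi_k+\lambda_kg_k(\phi_k)+\sqrt{v_k}\,\xi_k\big).
\]
Here the $g_k$ are bounded by some $L$ and are $L$-Lipschitz, and
\[
\E[\xi_k|\cG_k]=0,\qquad\E[|\xi_k|^2|\cG_k]\ge c,\qquad\E[|\xi_k|^4|\cG_k]\le C.
\]
Let $\rho>0$ be such that $\cK$ contains the ball of radius $\rho$ around $\phi^*$. For $j\le i\le n$, set
\[
\Lambda_j:=\sum_{k=j}^{n-1}|\lambda_k|,\qquad\Sigma_j:=\sum_{k=j}^{n-1}v_k,\qquad
\Xi_{j,i}:=\sum_{k=j}^{i-1}\sqrt{v_k}\,\xi_k,\qquad\Xi^*_j:=\max_{j\le i\le n}|\Xi_{j,i}| .
\]

For a $\cG_j$-measurable vector $z$, the conditional second moment of $z+\Xi_{j,n}$ is at least $|z|^2+c\Sigma_j$. By Burkholder's inequality, its conditional fourth moment is at most $C(|z|^2+\Sigma_j)^2$. The Paley--Zygmund and Doob inequalities therefore give $p_0\in(0,1/4)$ and $0<c_1\le C_1$ such that
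\begin{equation}\label{eq:PZ}
\PP\big(|z+\Xi_{j,n}|\ge c_1\sqrt{\Sigma_j}\,\big|\,\cG_j\big)\ge2p_0,\qquad
\PP\big(\Xi_j^*>C_1\sqrt{\Sigma_j}\,\big|\,\cG_j\big)\le p_0 .
\end{equation}
These bounds hold for every window $[j,n]$, including a single step.

We also record two pathwise facts.
\begin{enumerate}[label=(\alph*),itemsep=3pt]
\item If $|z_j|\le\rho/2$ and $L\Lambda_j+\Xi_j^*\le\rho/4$, then the projection is inactive between $j$ and $n$.
\item If $\varrho\le\rho$, $|z_j|\ge\varrho$ and $L\Lambda_j+2\Xi_j^*\le\varrho/2$, then $|z_n|\ge\varrho/2$.
\end{enumerate}
Fact (a) follows by induction. For (b), take the last $i\le n$ with $|z_i|\ge\varrho$. The later iterates are interior points, so they are not the result of an active projection. Hence $|z_n-z_i|\le L\Lambda_j+2\Xi_j^*$.

\smallskip
\emph{Step 1: recent noise is not forgotten.} Fix a small $\tau_0>0$, and then a small $v_0>0$, such that
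\[
C_1L\tau_0e^{L\tau_0}\le c_1/2,\qquad L\tau_0+2C_1\sqrt{v_0}\le\rho/4,\qquad v_0T\max(1,\gamma_*)\le\tau_0^2/4.
\]
We claim that
\begin{equation}\label{eq:noise}
\Lambda_j\le\tau_0\ \text{ and }\ \Sigma_j\le v_0\quad\Longrightarrow\quad\Sigma_j\le Ce_n .
\end{equation}
Let $(y_i)$ solve the recursion without noise, starting from $y_j=\phi_j$. By \eqref{eq:PZ}, with probability at least $p_0$,
\[
|y_n-\phi^*+\Xi_{j,n}|\ge c_1\sqrt{\Sigma_j}\quad\text{and}\quad\Xi_j^*\le C_1\sqrt{\Sigma_j}.
\]
Work on this event. If $|z_j|\ge\rho/2$, then $|z_n|\ge\rho/4$ by (b). Otherwise neither recursion is projected, by (a), and Gronwall's inequality gives
\[
|\phi_n-y_n-\Xi_{j,n}|\le L\tau_0e^{L\tau_0}\,\Xi_j^*\le\tfrac12c_1\sqrt{\Sigma_j}.
\]
In both cases $|z_n|\ge\frac12c_1\sqrt{\Sigma_j}$. This proves \eqref{eq:noise}.

\smallskip
\emph{Step 2: a window of fixed effective length.} Let
\[
\varrho:=\min\big(\rho,\ |z_1|,\ c_1\sqrt{v_0/2}\big),\qquad\tau:=\min\big(\tau_0/2,\ \varrho/(4L)\big).
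\]
Suppose that $\Lambda_j<\tau$ and $\Sigma_j\le v_0$, which is true for $j=n$. By \eqref{eq:noise}, if $\epsilon_0$ is small, then $\Sigma_j\le v_0/2$ and $2C_1\sqrt{\Sigma_j}\le\varrho/4$. Fact (b) and \eqref{eq:PZ} then give
\[
e_n\ge(1-p_0)\,\PP(|z_j|\ge\varrho)\,\varrho^2/4 .
\]
So $\PP(|z_j|\ge\varrho)<2p_0$ if $\epsilon_0$ is small.

This excludes $j=1$. It also excludes $v_{j-1}>v_0/2$. Indeed, apply \eqref{eq:PZ} to the single step $j-1$, and use $|\Pi(u)-\phi^*|\ge\min(|u-\phi^*|,\rho)$. Therefore $\Sigma_{j-1}\le v_0$. Moreover $|\lambda_{j-1}|=(v_{j-1}\gamma_{j-1}\delta_{j-1})^{1/2}\le\tau_0/2$, so $\Lambda_{j-1}\le\tau_0$.

Continuing backwards, we must reach an index $m<n$ with
\begin{equation}\label{eq:window}
\tau\le\Lambda_m\le\tau_0,\qquad\Sigma_m\le\min(v_0,Ce_n).
\end{equation}
The Cauchy--Schwarz inequality gives $\tau^2\le\Sigma_m\sum_{k<n}\gamma_k\delta_k$. This proves (i), and shows in particular that $e_n>0$.

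\smallskip
\emph{Step 3: recent bias is visible in the error.} Assume the hypotheses of (ii). For $m\le j\le n$, let $B_j:=\sum_{k=j}^{n-1}\lambda_k\delta_k$. We claim that, if $\tau_0$ was chosen small enough,
\begin{equation}\label{eq:B}
B_j\le C\big(\sqrt{e_j}+\sqrt{e_n}+\bar\gamma_j\big).
\end{equation}
Since $B_j\le T\tau_0$, we may assume that $e_j\le\rho^2/16$. With probability at least $1/2-p_0>0$,
\[
|z_j|\le2\sqrt{e_j},\qquad|z_n|\le2\sqrt{e_n},\qquad\Xi_j^*\le C_1\sqrt{\Sigma_j}\le C\sqrt{e_n}.
\]
On this event the projection is inactive, by (a). So for $j\le i\le n$,
\[
z_i=z_j+\sum_{k=j}^{i-1}\lambda_kg_k(\phi^*)+\sum_{k=j}^{i-1}\lambda_k\big(g_k(\phi_k)-g_k(\phi^*)\big)+\Xi_{j,i}.
\]
We have $|g_k(\phi^*)|\le C(\delta_k+\bar\gamma_j)$ for $k\ge j$, and $L\tau_0\le1/2$. Hence
\[
z^*:=\max_{j\le i\le n}|z_i|\le C\big(|z_j|+B_j+\bar\gamma_j+\Xi^*_j\big),
\]
with $C$ independent of $\tau_0$. Now take $i=n$ and the inner product with $\nu$:
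\[
cB_j\le|z_j|+|z_n|+\Xi_j^*+C\bar\gamma_j+L\tau_0z^* .
\]
For small $\tau_0$, the multiple of $B_j$ coming from $z^*$ is absorbed on the left. This proves \eqref{eq:B}.

\smallskip
\emph{Step 4: H\"older's inequality.} Let $Y_k:=\sqrt{e_n}+B_k$, so that $Y_k-Y_{k+1}=\lambda_k\delta_k$. Then
\[
\lambda_k^3=v_k\cdot\Big(\frac1{Y_{k+1}}-\frac1{Y_k}\Big)\cdot\gamma_kY_kY_{k+1}.
\]
Take cube roots, sum over $m\le k<n$, and apply H\"older's inequality with three factors. The middle factor telescopes, so
\[
\tau^3\le\Sigma_m\cdot\frac1{\sqrt{e_n}}\cdot\sum_{k=m}^{n-1}\gamma_kY_k^2 .
\]
Inserting \eqref{eq:window} and \eqref{eq:B} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mesh}]
If $e_n>\epsilon_0$, then \eqref{eq:mesh} is trivial. Otherwise it follows from Lemma \ref{lem:SA}(i). For a fixed mesh in regime (F), Lemma \ref{lem:regret} gives
\[
R^{\rm ent}_n\ge c\sum_{k=0}^{n-1}(1+k/N)^{-1}\ge cN\ln(1+n/N).\qedhere
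\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(i)]
Let $s_n:=\sum_{k\le n}e_k$, and choose $j\le n$ with $e_j\le s_n/n$. If $e_j>\epsilon_0$, then $s_n\ge\epsilon_0n$. Otherwise, Lemma \ref{lem:SA}(ii) at index $j$ gives
\[
c\le\sqrt{s_n/n}\cdot2\gamma_*s_n .
\]
In both cases $s_n\ge cn^{1/3}$, and Lemma \ref{lem:regret} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anneal}(i) and (ii)]
Let $w_k\ge\gamma_k$ be a bounded sequence, and let $s\in(1/2,1)$. Suppose that $\sum_{k\le n}w_k\le\eta n^s$ for all $n\ge n_0$. Since $\gamma_k$ is nonincreasing, $\gamma_k\le\eta k^{s-1}$ for $k\ge n_0$. Summing over dyadic blocks gives
\begin{equation}\label{eq:dyadic}
\sum_{k\le n}\gamma_kw_k\le C(n_0)+C\eta^2n^{2s-1}.
\end{equation}
By Lemma \ref{lem:regret}, it suffices to prove $\eta\ge c$ in the following two cases.

For (i), take $w_k=e_k+\gamma_k$ and $s=3/5$. Choose $j\le n$ with $e_j\le\eta n^{-2/5}$. For large $n$, Lemma \ref{lem:SA}(ii) applies at index $j$. Using \eqref{eq:dyadic} and $e_j\sum_{k\le n}\gamma_k\le\eta^2n^{1/5}$, we get
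\[
c\le\eta^{1/2}n^{-1/5}\big(C(n_0)+C\eta^2n^{1/5}\big).
\]
Letting $n\to\infty$ gives $\eta^{5/2}\ge c$.

For (ii), take $w_k=e_k+\gamma_k+\delta_k$ and $s=2/3$. By \eqref{eq:mesh} and \eqref{eq:dyadic},
\[
\eta n^{2/3}\ge\sum_{k\le n}e_k\ge\frac{cn}{1+C(n_0)+C\eta^2n^{1/3}} .
\]
Letting $n\to\infty$ gives $\eta^3\ge c$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:fixed}(ii) and \ref{thm:anneal}(iii)]
By Theorem \ref{thm:signal} and Assumption \ref{as:extra}(1),
\[
2(\phi-\phi^*)\cdot g_k(\phi)\le-\kappa|\phi-\phi^*|^2+C(\delta_k+\bar\gamma_k)^2 .
\]
The projection is nonexpansive, and $\E|\cH_k|^2\le C\gamma_k\delta_k$. With the learning rate \eqref{eq:rate}, we obtain
\begin{equation}\label{eq:upper}
e_{k+1}\le\Big(1-\frac2k\Big)e_k+\frac Ck\Big[(\delta_k+\bar\gamma_k)^2+\frac1{k\gamma_k\delta_k}\Big].
\end{equation}
Suppose that the bracket is at most $Ck^{-s}$ for some $s\in(0,1]$. Then $e_k\le Ck^{-s}$ by induction from $k=2$, because $(1-1/k)k^{-s}\le(k+1)^{-s}$. The three schedules give $s=2/3$, $s=2/5$ and $s=1/3$, respectively. Lemma \ref{lem:regret} completes the proof.
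\end{proof}

\section{Conclusion}\label{sc5}

For smooth nondegenerate models, the exponent $3/4$ of martingale-loss $q$-learning can be lowered to $1/3$ at a fixed temperature. In the original problem it can be lowered to $3/5$ or $2/3$, depending on how an episode is scored. None of these exponents can be improved by retuning the learning rate, the mesh or the annealing schedule, or by a better critic.

The obstruction is the mean-zero term $\cH''$ in \eqref{eq:decomp}. Suppose that one is given $J^\delta$ and updates along the temporal-difference direction $\cH'/\delta$ alone. By \eqref{eq:TD}, the bound \eqref{eq:upper} then holds with $1/(k\gamma_k)$ in place of $1/(k\gamma_k\delta_k)$. With $\delta_k\asymp k^{-1/2}$ this gives $R^{\rm ent}_n\le C\ln(n+1)$. If also $\gamma_k=k^{-1/2}$, it gives $R^{\rm exe}_n\le C\sqrt n$.

Two questions remain open. First, Theorem \ref{thm:anneal}(ii) is false for temperatures that are allowed to rise again. In stage $i$, run one episode with $\gamma\asymp\delta\asymp i^{-1/4}$ and $\alpha\gamma\delta=\bar\alpha/i$. Follow it by $\lceil i^{1/4}\rceil$ episodes with $\alpha=0$ and $\gamma\asymp\delta\asymp i^{-1/2}$. By \eqref{eq:upper}, the mean square error in stage $i$ is at most $Ci^{-1/2}$, so the stage costs at most $Ci^{-1/4}$. This yields $R^{\rm exe}_n\le Cn^{3/5}$. For unrestricted temperatures, \eqref{eq:mesh} gives only a lower bound of order $\sqrt n$, and we do not know the optimal exponent. Second, our lower bounds do not cover learning rates that depend on the data. It would be interesting to know how much of the loss such rules can recover.

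\end{document}
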